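\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hin}{\cH_{\mathrm{in}}}
\newcommand{\Hout}{\cH_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}{\eps^{\mathsf{wc}}_{\mathsf{opt}}}
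\newcommand{\edec}{\eps^{\mathsf{wc}}_{\mathsf{dec}}}
\newcommand{\dwc}{d_{\mathrm{wc}}}
\newcommand{\dch}{d_{\mathrm{ch}}}
\newcommand{\Fwc}{\cF_{\mathrm{wc}}}
\newcommand{\Fch}{\cF_{\mathrm{ch}}}
\newcommand{\AQ}{A_{\mathsf{QEC}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\allowdisplaybreaks

\title{The cost of universal recovery in approximate quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum code that exactly corrects each channel in a convex family corrects all of them with one recovery map. For approximate codes, Elimelech, Albert, and Barg (arXiv:2608.28962) proved the same statement under the average-case criterion and gave a sufficient condition under the worst-case criterion. We show that the worst-case statement is false, already for errors on a constant fraction of $n$ qubits. At every positive rate below the quantum Hamming bound, there are codes on which each such channel can be corrected with exponentially small error, although every fixed recovery map has exponentially small worst-case fidelity.

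We then show that this failure can be repaired for every error set. Suppose that each channel controlled by a set of $S$ errors can be corrected with worst-case error $\eps$. If the encoder gives up $\log\log(2S)+2\log(1/\delta)+O(1)$ logical qubits to hold its own random bits, then a single recovery map corrects all these channels with worst-case error $9\eps+\delta$. No shared key is used; the encoding is obtained by a random choice and need not be efficient. Separate examples show that neither term of the cost can be reduced by more than a factor of two. Consequently, when randomized encoders are allowed, telling the decoder the channel does not increase the achievable rate for any compact convex noise model on $n$ qudits. We also prove a version for subspace codes, useful when $\eps\log(2S)$ is small, and show that the classical analogue of the rate statement is false.
\end{abstract}

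\section{Introduction}

A quantum code protects against unknown noise only if its decoder can be run without knowing the noise. In exact quantum error correction (QEC) this requirement is met automatically: by the Knill--Laflamme conditions \cite{KL97}, a recovery map for a mixture of channels also reverses each channel in the mixture. One may therefore verify correctability one channel at a time and obtain a decoder for a whole convex family.

Approximate quantum error correction (AQEC) tolerates a small recovery error, and in return reaches parameters that exact codes cannot \cite{LNCY97,CGS05,BGG24,MTW25}. Its general criteria, such as near-optimality of the Petz map \cite{BK02} and the duality between recovery and leakage to the environment \cite{KSW08,BO10}, produce a decoder for one given channel. Decoders that work against an adversary have mostly been constructed together with particular codes \cite{CGS05,BGG24,MTW25}.

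Elimelech, Albert, and Barg introduced a framework in which these two kinds of guarantee can be compared \cite{EAB26a,EAB26b}. An error set $\cE$ determines a convex family of \emph{$\cE$-controlled} channels. A code then has an optimal AQEC error $\eps_{\mathsf{opt}}$, for which the recovery map may depend on the channel, and a universal decoding error $\eps_{\mathsf{dec}}\ge\eps_{\mathsf{opt}}$, for which it may not. Under the average-case criterion the two are equal \cite[Theorem~2]{EAB26b}. Under the worst-case criterion both are at most $\sqrt{\zeta}$, where $\zeta$ is the environment-leakage distance \cite[Theorem~4]{EAB26b}. However, the converse bounds for $\zeta$ in \cite{EAB26a} lose factors that depend on the error set. These results thus leave open whether worst-case correctability \emph{by itself} gives a universal recovery map, as it does in exact QEC.

Our first result is that it does not (Theorem~\ref{th:separation}). The counterexample uses the standard error set, the Pauli operators of weight at most $pn$ on $n$ qubits. At every positive rate below the quantum Hamming bound we construct codes with
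\[
\eopt\le 2^{-\Omega(n)}\qquad\text{and}\qquad \edec\ge 1-2^{-\Omega(n)}.
\]
For single-qubit errors, the ratio $\edec/\eopt$ can be of order $\sqrt K$, where $K$ is the dimension of the code, and no larger order is possible. The source of the gap is that a universal decoder must also withstand noise chosen as a function of the message.

Our main result is that universality can be recovered from any code at a small cost (Theorem~\ref{th:subsystem}). The encoder picks a random index $j$ out of $r$, applies a unitary $G_j$ to the message, and stores $j$ in the code next to the message. For every set of $S$ errors and every code whose dimension is a multiple of $r$, the unitaries can be chosen so that the resulting subsystem code has universal decoding error at most
\[
9\,\eopt+23\sqrt{\log(2S)/r}.
\]
On $n$ qudits, an inverse-polynomial second term costs $O(\log n)$ logical qubits. Hence, for randomized encoders and any compact convex noise model, channel-adapted and universal decoders achieve the same rates (Corollary~\ref{cor:rates}). If the encoder must be an isometry, there is a subcode of any dimension $K'\le K$ whose universal error is $O(\sqrt{\eopt\log(2S)}+\sqrt{K'/K})$ (Theorem~\ref{th:subspace}). We show by examples that the number of qubits given up must grow with $\log\log S$ and with the accuracy, and that the square root of $\eopt$ is unavoidable for subspace codes. Both positive results are existence statements based on Haar-random unitaries.

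The closest earlier results convert average-case guarantees into worst-case ones. This was done for a single channel in \cite{BKN00}, for arbitrarily varying channels by concentration of measure in \cite{ABBN13}, and for AQEC against exponentially many channels in \cite{Ven26}. Arguments that treat the channels one by one are limited by the size of the family, and a net of the weight-$pn$ channels is already doubly exponential in $n$. Boche, Deppe, N\"otzel, and Winter \cite{BDNW18} avoided a net for families of the form $\rho\mapsto\cN(\rho\otimes\sigma)$, in which a jammer supplies a state $\sigma$ to a fixed channel; see also \cite{CYB25}. There the decoding error is a bounded observable on the jammer's system, so the matrix Chernoff bound \cite{AW02} applies. We use their sampling argument, together with Ahlswede's idea of transmitting a short random seed \cite{Ahl78}. A controlled family need not have the jammer form. The new step is to show that worst-case correctability forces it to have this form approximately, on each fixed input (Lemma~\ref{lem:model}). This step relies on the information--disturbance tradeoff, and classically the conclusion fails: we give a convex family of channels on $k$-bit inputs over which an informed decoder recovers all $k$ bits, while a universal decoder recovers only $O(\sqrt k)$ bits, even with a randomized encoder.

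The paper proceeds as follows. Section~\ref{sec:model} fixes the model and proves a dimension-dependent comparison of the two errors. Section~\ref{sec:separation} constructs the codes without universal recovery, and Section~\ref{sec:repair} proves the two positive results. Section~\ref{sec:examples} gives the remaining lower bounds and the classical example. The results quoted from the literature are stated in Appendix~\ref{app:tools}.

\section{Error sets and recovery maps}\label{sec:model}

All Hilbert spaces are finite-dimensional, $L(\cH)$ is the space of operators on $\cH$, and $\norm{\cdot}_p$ is the Schatten norm. We write $[m]=\{0,\dots,m-1\}$, and $\log$ has base two. The fidelity of two states is $\cF(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$, and $\sqrt{1-\cF}$ is a metric. For two channels, $\Fwc$ is the least fidelity of their outputs over all pure inputs, which may be entangled with a reference system. The channel fidelity $\Fch$ is the \emph{squared} fidelity of their outputs on a maximally entangled input. For a channel $\mathcal M$ from a system to itself, put
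\[
\dwc(\mathcal M)=\sqrt{1-\Fwc(\mathcal M,\mathrm{id})},\qquad
\dch(\mathcal M)=\sqrt{1-\Fch(\mathcal M,\mathrm{id})}.
\]
These are the normalizations of \cite{EAB26b}. They satisfy $\dch\le\sqrt2\,\dwc$.

\subsection{The error-set model}

Let $\cE=\{E_i\}_{i\in[S]}$ be a set of operators $\Hin\to\Hout$. Let $Q\subseteq\Hin$ be a code of dimension $K$ with projector $P$.

\begin{definition}[Controlled channels \cite{EAB26a}]
A channel is \emph{$\cE$-controlled} if it has Kraus operators $\sum_i c_{m,i}E_i$ with $\norm{(c_{m,i})}_\infty\le1$. Equivalently, it has the form
\[
\cN_X(\rho)=\sum_{i,j\in[S]}X_{i,j}E_i\rho E_j^\dag,\qquad
X\in\cX:=\{X:\ 0\preceq X\preceq I,\ \cN_X\text{ is trace preserving}\}.
\]
\end{definition}

The set $\cX$ is compact and convex, and we assume that it is nonempty. The basic example is the set $\cE_t$ of Pauli strings of weight at most $t$ on $n$ qubits. Here trace preservation forces $\tr X=1$, so every channel with Kraus operators in the span of $\cE_t$ is controlled.

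\begin{definition}[Adapted and universal errors]
With $\cR$ ranging over channels $L(\Hout)\to L(Q)$, set
\[
\eopt(\cE,Q)=\max_{X\in\cX}\min_{\cR}\dwc(\cR\circ\cN_X|_{L(Q)}),\qquad
\edec(\cE,Q)=\min_{\cR}\max_{X\in\cX}\dwc(\cR\circ\cN_X|_{L(Q)}),
\]
as in \cite{EAB26b}. An \emph{encoder of dimension $K'$ into $Q$} is a channel $\cV:L(\C^{K'})\to L(Q)$. Its universal decoding error is $\edec(\cE,\cV)=\min_\cR\max_{X}\dwc(\cR\circ\cN_X\circ\cV)$, where now $\cR$ maps into $L(\C^{K'})$.
\end{definition}

Subcodes of $Q$ correspond to isometric encoders, and neither error increases on passing to a subcode. We say that an encoder of dimension $K'$ \emph{gives up} $\log(K/K')$ logical qubits.

For $\psi\in Q$ define $T_\psi:\C^S\to\Hout$ by $T_\psi\ket i=E_i\psi$. The error-synthesis operator $\Sigma:Q\otimes\C^S\to\Hout$ is given by $\Sigma(\psi\otimes c)=T_\psi c$, and the QEC matrix is $\AQ=\Sigma^\dag\Sigma$. We regard an operator $Z:\cH\to\cH'$ also as a vector in $\cH'\otimes\cH$, with length $\norm Z_2$ and marginals $ZZ^\dag$ and $(Z^\dag Z)^T$. With this convention,
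\begin{equation}\label{eq:stinespring}
\psi\longmapsto T_\psi\sqrt X\in\Hout\otimes\C^S
\end{equation}
is a Stinespring isometry of $\cN_X|_{L(Q)}$. We denote the corresponding complementary channel by $\widehat\cN_X$.

\subsection{A dimension-dependent comparison}

The channel fidelity is affine in the noise and in the recovery. By Sion's theorem, as shown in \cite[Theorem~2]{EAB26b}, there is therefore one recovery map $\cR$ with
\begin{equation}\label{eq:average}
\max_{X\in\cX}\dch(\cR\circ\cN_X|_{L(Q)})\le\sqrt2\,\eopt(\cE,Q).
\end{equation}
For the worst-case criterion we have the following bound, which will turn out to be sharp.

\begin{prop}\label{prop:dimension}
For every error set and code, $\edec(\cE,Q)\le\sqrt{2\min\{K,S\}}\;\eopt(\cE,Q)$.
\end{prop}

\begin{proof}
Let $L_k$ be Kraus operators of a channel on $L(Q)$. On a purification of $\rho$, one minus the squared fidelity equals
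\[
\sum_k\min_{z\in\C}\norm{(L_k-z)\sqrt\rho}_2^2\le\sum_k\norm{L_k-\tr(L_k)/K}_2^2=K(1-\Fch).
\]
Thus $\dwc\le\sqrt K\dch$, and \eqref{eq:average} gives the bound with $K$.

Next, let $X_*\in\cX$ maximize the determinant on the joint support of $\cX$. First-order optimality gives $\tr(X_*^{-1}X)\le S$, and hence $X\preceq SX_*$, for all $X\in\cX$. For a fixed input and recovery map, one minus the squared fidelity is a positive linear functional of $X$. An optimal recovery for $\cN_{X_*}$ makes it at most $2(\eopt)^2$ at $X_*$, and so at most $2S(\eopt)^2$ on $\cX$.
\end{proof}

\section{Correctable codes without universal recovery}\label{sec:separation}

In this section we separate the two worst-case errors for limited-weight Pauli error sets. Let $h$ denote the binary entropy.

\begin{theorem}\label{th:separation}
\textup{(a)} Let $0<p<1/2$ and $0<R<1-h(p)-p\log3$, and put $t=\lfloor pn\rfloor$. There is $c>0$ such that, for all large $n$, some $n$-qubit code $Q$ of dimension $K=2^{\lceil Rn\rceil}$ satisfies
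\[
\eopt(\cE_t,Q)\le2^{-cn},\qquad \edec(\cE_t,Q)\ge1-2^{-cn}.
\]
Moreover, every subcode $Q'\subseteq Q$ and every encoder $\cV$ into $Q$, of dimension $K'\le K$, satisfy
\begin{equation}\label{eq:subcodeLower}
\edec(\cE_t,Q')^2\ge\frac{K'}{2K}-2^{-cn},\qquad
\edec(\cE_t,\cV)^2\ge\frac1{32}\Big(\frac{K'}{K}\Big)^2-2^{-cn}.
\end{equation}
\textup{(b)} For every sufficiently large power of two $n$, some $n$-qubit code $Q$ of dimension $K=n$ satisfies $\eopt(\cE_1,Q)\le404/\sqrt K$ and $\edec(\cE_1,Q)\ge1/\sqrt2$.
\end{theorem}

Since $|\cE_1|=3n+1$, part (b) shows that Proposition~\ref{prop:dimension} is sharp up to a constant, in both $K$ and $S$.

\subsection{A product-state criterion}

The sufficient conditions of \cite{EAB26b} all produce universal decoders, so a separation needs a different test of correctability. When the channel is fixed, the input state and the coefficient matrix enter only through their tensor product. Accordingly, for $\Delta\in L(Q\otimes\C^S)$ define
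\[
\chi(\Delta)=\max_{\omega=\rho\otimes\tau}\norm{\omega^{1/4}\Delta\,\omega^{1/4}}_2,
\]
where $\rho$ and $\tau$ are states on $Q$ and $\C^S$. This function obeys the triangle inequality, and $\chi(\Delta)\le\norm\Delta_\infty$ by H\"older's inequality.

\begin{lemma}\label{lem:chi}
For every error set and code, $\eopt(\cE,Q)\le\chi(\AQ-I)$.
\end{lemma}

\begin{proof}
Fix $X\in\cX$ and let $\tau=X/\tr X$. Let $\rho$ be a state on $Q$, purified by the vector $\sqrt\rho$, and put $\omega=\rho\otimes\tau$. The isometry \eqref{eq:stinespring} maps this purification to $\Sigma(\sqrt\rho\otimes\sqrt X)$. The joint state of the reference and the environment is thus the transpose of
\[
\sigma=\frac{\sqrt\omega\,\AQ\sqrt\omega}{\tr(\omega\AQ)}.
\]
The constant channel with output $\tau^T$, which does not depend on $\rho$, produces $\omega^T$ instead. By Lemma~\ref{lem:renyi},
\[
\cF(\sigma,\omega)^2\ge\frac{(\tr\omega\AQ)^2}{\norm{\omega^{1/4}\AQ\,\omega^{1/4}}_2^2}.
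\]
The right side is the squared cosine of the Hilbert--Schmidt angle between the unit vector $\omega^{1/2}$ and the vector $\omega^{1/4}\AQ\,\omega^{1/4}$. The sine of this angle is at most the distance between the two vectors. Hence $1-\cF(\sigma,\omega)\le\chi(\AQ-I)^2$ for every $\rho$, and Theorem~\ref{th:BO} provides the recovery map.
\end{proof}

The next lemma shows that $\chi$ is small whenever collisions occur only between matched pairs of messages and errors. The bound does not depend on the number of such pairs.

\begin{lemma}\label{lem:blocks}
Let $\Pi_{g,x}$ be mutually orthogonal projections on $\C^S$, indexed by pairs $(g,x)$. Let $J_{g,x}\in L(Q)$ satisfy $\sum_xJ_{g,x}^\dag J_{g,x}=I$ for each $g$. If
\[
\Delta=\sum_g\sum_{x,y}(J_{g,x}^\dag\otimes\Pi_{g,x})\,Z_{g,x,y}\,(J_{g,y}\otimes\Pi_{g,y}),\qquad\norm{Z_{g,x,y}}_\infty\le\eta,
\]
then $\chi(\Delta)\le\eta$.
\end{lemma}

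\begin{proof}
Write $\sqrt\omega=a\otimes b$ with $\norm a_2=\norm b_2=1$. Expand $\tr(\Delta^\dag\sqrt\omega\,\Delta\sqrt\omega)$ and apply the bound $|\tr(Z'HZH')|\le\norm{Z'}_\infty\norm Z_\infty\norm H_2\norm{H'}_2$ to each term. This gives
\[
\norm{\omega^{1/4}\Delta\,\omega^{1/4}}_2^2\le\eta^2\sum_{g,g'}\Big(\sum_{x,x'}\norm{J_{g',x'}\,a\,J_{g,x}^\dag}_2\;\norm{\Pi_{g',x'}\,b\,\Pi_{g,x}}_2\Big)^2.
\]
For fixed $g,g'$ we have $\sum_{x,x'}\norm{J_{g',x'}aJ_{g,x}^\dag}_2^2=\norm a_2^2=1$. By Cauchy--Schwarz, the right side is at most $\eta^2\sum_{g,g',x,x'}\norm{\Pi_{g',x'}b\,\Pi_{g,x}}_2^2\le\eta^2$.
\end{proof}

\subsection{The construction}

We start from a base code that is too small to hold the message $x$, and store in it only a fingerprint $v_x$, in the sense of \cite{BCWW01}. The message itself is recorded in the syndrome, by flipping a set $u_x$ of $t$ qubits. Noise that knows $x$ can flip these qubits back and leave only the fingerprint. A fixed channel can do so, with appreciable probability, for only a few messages, and the fingerprints suffice to distinguish those.

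\begin{prop}\label{prop:construction}
There is an absolute constant $c_0>0$ with the following property. Let $t\ge1$ and $S=|\cE_t|$. Let $d$ be a power of two, let $M\le d^2$, and let $K_0\ge 1$ satisfy $K_0(Mdn)^3S\le c_02^n$. Suppose that $u_x$, $x\in[M]$, are $t$-subsets of $[n]$ with $|u_x\cap u_y|\le0.19\,t$ for $x\ne y$. Then there is an $n$-qubit code $Q$ of dimension $K=K_0M$ with $\eopt(\cE_t,Q)\le101/\sqrt d$, such that all subcodes $Q'$ and encoders $\cV$ of dimension $K'\le K$ satisfy
\[
\edec(\cE_t,Q')^2\ge1-\sqrt{1-\frac{K'}K}-2\sqrt{\frac dM},\qquad
\edec(\cE_t,\cV)^2\ge\frac1{32}\Big(\frac{K'}K\Big)^2-2\sqrt{\frac dM}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: The code.} Put $\eta=d^{-1/2}$. There are $d+1$ mutually unbiased bases in $\C^d$ \cite{WF89}, so we can choose unit vectors $v_x\in\C^d$, $x\in[M]$, with $|\braket{v_x|v_y}|\le\eta$ for $x\neq y$. Let $F_x\in\cE_t$ be the Pauli string that flips the qubits in $u_x$. For $E\in\cE_t$, write $EF_x=\kappa(x,E)\,s(x,E)$, where $s(x,E)$ is a Pauli string and $\kappa(x,E)$ is a phase. Let $\cG$ be the set of all strings $s(x,E)$, so that $|\cG|\le MS$.

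Set $\gamma=1/(20Md)$. If $c_0$ is small enough, Theorem~\ref{th:MTW} gives an isometry $V_0:\C^{K_0}\otimes\C^d\to(\C^2)^{\otimes n}$ for which the operator $\Sigma_0:\phi\otimes v\otimes\ket s\mapsto sV_0(\phi\otimes v)$, $s\in\cG$, has all singular values in $[1-\gamma,1+\gamma]$. Define
\[
V_1(\phi\otimes\ket x)=F_xV_0(\phi\otimes v_x)=\Sigma_0(\phi\otimes v_x\otimes\ket{F_x}),\qquad\phi\in\C^{K_0},\ x\in[M].
\]
The strings $F_x$ are distinct, so the singular values of $V_1$ lie in the same interval. Put $N=(V_1^\dag V_1)^{-1/2}$ and $V=V_1N$. Then $V$ is an isometry, $\norm{N-I}_\infty\le2\gamma$, and $\norm{V-V_1}_\infty\le\gamma$. Let $Q$ be the image of $V$, identified through $V$ with $\C^{K_0}\otimes\C^M$.

\smallskip\noindent\textbf{Step 2: The QEC matrix.} The error-synthesis operator of $Q$ is $\Sigma=\Sigma_0\Theta(N\otimes I)$, where
\[
\Theta(\phi\otimes\ket x\otimes\ket E)=\kappa(x,E)\,\phi\otimes v_x\otimes\ket{s(x,E)}.
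\]
For each fixed $x$ this map is an isometry, so $\norm\Theta_\infty\le\sqrt M$. Let $U_0$ be the isometry in the polar decomposition of $\Sigma_0$. Then $\norm{\Sigma-U_0\Theta}_\infty\le4\gamma\sqrt M$, and therefore
\begin{equation}\label{eq:ideal}
\norm{\AQ-\Theta^\dag\Theta}_\infty\le9\gamma M\le\eta.
\end{equation}
Write $\Theta^\dag\Theta=I+I_{K_0}\otimes\Delta$. The entry of $\Delta$ indexed by $(x,E)$ and $(y,E')$ has modulus at most $\eta$, and it vanishes unless $x\ne y$ and $s(x,E)=s(y,E')$. Partition the pairs $(x,E)$ into classes according to the value of $s(x,E)$. Then $\Delta$ is block diagonal, and each class contains at most one pair with any given $x$. Call a class, and the pairs in it, \emph{heavy} if it has more than $100$ elements, and \emph{light} otherwise. Split $\Delta=\Delta_{\rm light}+\Delta_{\rm heavy}$ accordingly. Summing along rows gives $\norm{\Delta_{\rm light}}_\infty\le99\eta$.

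\smallskip\noindent\textbf{Step 3: Each error lies in at most one heavy pair.} Let $s$ be the string of a heavy class, let $z\subseteq[n]$ be its support, and let $w=|z|$. If $(x,E)$ belongs to this class, the support of $E$ contains the symmetric difference of $z$ and $u_x$. Thus $w+t-2|z\cap u_x|\le t$, that is, $|z\cap u_x|\ge w/2$. Summing over $100$ members of the class and using Cauchy--Schwarz for the indicator vectors, we obtain
\[
50w\le\Big\langle1_z,\sum_x1_{u_x}\Big\rangle\le\sqrt w\,\sqrt{100t+9900\cdot0.19\,t}=\sqrt{1981\,wt}.
\]
Hence $w\le0.8\,t$. Suppose that $(x,E)$ and $(y,E)$ are both heavy, with $x\ne y$. Then $F_xF_y$ is proportional to $s(x,E)s(y,E)$ and has weight at most $1.6\,t$. This is impossible, because its weight is $2t-2|u_x\cap u_y|\ge1.62\,t$.

It follows that the projections $\Pi_x$ onto the span of $\{\ket E:(x,E)\text{ is heavy}\}$ are mutually orthogonal. The $(x,y)$ block of $\Delta_{\rm heavy}$ has at most one nonzero entry in each row and column, so its norm is at most $\eta$. Lemma~\ref{lem:blocks}, with a single value of $g$ and $J_x=I_{K_0}\otimes\proj x$, gives $\chi(I_{K_0}\otimes\Delta_{\rm heavy})\le\eta$. Together with Step~2 this yields $\chi(\AQ-I)\le101\eta$, and Lemma~\ref{lem:chi} proves the bound on $\eopt$.

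\smallskip\noindent\textbf{Step 4: Noise that depends on the message.} For $a=(k,x)\in[K_0]\times[M]$, let $b_a=V(\ket k\otimes\ket x)$ and $F_a=F_x$. The $b_a$ form an orthonormal basis of $Q$. Each $F_ab_a$ is within $\gamma$ of a unit vector in the image of $V_0$, whose projector $P_0$ has rank $dK_0$.

Let $\cV$ be an encoder into $Q$, let $\cR$ be an optimal universal recovery map for it, and put $f=1-\edec(\cE_t,\cV)^2$. Let $\theta_a$ be the largest eigenvalue of $Y_a=\cV^\dag(\proj{b_a})$, with unit eigenvector $\psi_a$. Define $\rho_a=\cV(\proj{\psi_a})$ and $\Lambda_a=\cR^\dag(\proj{\psi_a})$. Then $\bra{b_a}\rho_a\ket{b_a}=\theta_a$. Since $\sum_aY_a=I$, we also have $\sum_a\theta_a\Lambda_a\preceq I$. Apply the unitary error $F_a$ to the encoding of $\psi_a$, and split $\sqrt{\rho_a}$ into its components along $b_a$ and orthogonal to $b_a$:
\[
f\le\norm{\Lambda_a^{1/2}F_a\sqrt{\rho_a}}_2\le\sqrt{1-\theta_a}+\sqrt{\theta_a}\,\norm{\Lambda_a^{1/2}F_ab_a}
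\le\sqrt{1-\theta_a}+\sqrt{\theta_a\tr(\Lambda_aP_0)}+\gamma.
\]
Let $\theta$ be the average of the $\theta_a$. Averaging over $a$ and using concavity of the square root gives
\begin{equation}\label{eq:attack}
f\le\sqrt{1-\theta}+\sqrt{dK_0/K}+\gamma\le\sqrt{1-\theta}+2\sqrt{d/M}.
\end{equation}
For an isometric encoder the $Y_a$ have rank at most one, so $\theta=K'/K$. This proves the bound for subcodes.

For a general encoder we may assume $f^2\ge1/2$, since otherwise $1-f>1/32$. Let $\phi$ be the maximally entangled state on $\C^{K'}\otimes\C^{K'}$ and let $\omega=(\mathrm{id}\otimes\cV)(\phi)$. Let $Z$ be the compression of $(\mathrm{id}\otimes\cR^\dag)(\phi)$ to $\C^{K'}\otimes Q$. Then $0\preceq Z\preceq I$ and $\tr Z=K/K'$. The identity channel is controlled, so $\tr(Z\omega)\ge1/2$. The spectral projection of $Z$ onto $[1/4,1]$ therefore has rank at most $4K/K'$ and probability at least $1/4$ in $\omega$. Keeping the largest eigenvalues of $\omega$, we find $0\preceq\omega'\preceq\omega$ of rank at most $4K/K'$ and trace at least $1/4$. Since $Y_a^T\succeq K'\bra{b_a}\omega'\ket{b_a}$,
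\[
\sum_a\theta_a\ge K'\cdot\frac{K'}{4K}\sum_a\tr\bra{b_a}\omega'\ket{b_a}\ge\frac{K'^2}{16K}.
\]
Substituting into \eqref{eq:attack} and using $\sqrt{1-\theta}\le1-\theta/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separation}]
(a) The assumption on $R$ implies $p<0.19$, because $h(0.19)+0.19\log3>1$. By Hoeffding's inequality for sampling without replacement, two independent uniform $t$-subsets of $[n]$ share more than $0.19\,t$ elements with probability at most $e^{-2(0.19-p)^2t}$. Put $d=2^{\lfloor\beta n\rfloor}$, $M=d^2$, and $K_0=K/M$. For small enough $\beta>0$ and large $n$, a union bound gives the sets $u_x$, the number $K_0$ is an integer, and the estimate $S\le2^{n(h(p)+p\log3)}$ gives $K_0(Mdn)^3S\le c_02^n$. Proposition~\ref{prop:construction} now yields all the claims with $c=\beta/3$; the bound on $\edec(\cE_t,Q)$ is the case $Q'=Q$.

(b) Take $t=1$, $K_0=1$, $M=n$, $d=n/16$, and $u_x=\{x\}$.
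\end{proof}

\section{Restoring universal recovery}\label{sec:repair}

We now return to an arbitrary error set and prove the main result.

\begin{theorem}\label{th:subsystem}
Let $\cE$ be a set of $S$ errors, and let $Q$ be a code of dimension $K=rK'$, identified in any way with $\C^r\otimes\C^{K'}$. There are unitaries $G_j$, $j\in[r]$, on $\C^{K'}$ such that the encoder
\begin{equation}\label{eq:encoder}
\cV(\rho)=\frac1r\sum_{j\in[r]}\proj j\otimes G_j\rho\,G_j^\dag
\end{equation}
satisfies
\[
\edec(\cE,\cV)\le9\,\eopt(\cE,Q)+23\sqrt{\frac{\log(2S)}r}.
\]
More precisely, let $\cR$ be any recovery map for $Q$ whose average-case error $\dch$ is at most $\alpha$ on every controlled channel. The $G_j$ can be chosen so that applying $\cR$, measuring $j$, and undoing $G_j$ has worst-case error at most $\sqrt2\,\alpha+7\,\eopt(\cE,Q)+23\sqrt{\log(2S)/r}$ on every controlled channel.
\end{theorem}

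The encoder \eqref{eq:encoder} defines a subsystem code with an $r$-dimensional gauge system in the maximally mixed state. The noise may depend on the unitaries and on the message, but not on the value of $j$ drawn by the encoder. The receiver does not know $j$ in advance. If $r\le K$ does not divide $K$, one first passes to a subcode of dimension $r\lfloor K/r\rfloor$.

To obtain the error $9\eopt+\delta$ it suffices to take
\begin{equation}\label{eq:cost}
\log r=\lceil\log\log(2S)+2\log(1/\delta)\rceil+10.
\end{equation}
By \eqref{eq:subcodeLower}, for fixed $\delta$ and large $n$, every encoder that achieves this error on the codes of Theorem~\ref{th:separation}(a) gives up at least $\log(1/\delta)-3$ qubits. The first term of \eqref{eq:cost} is addressed in Proposition~\ref{prop:loglog}.

\begin{remark}[General convex families]\label{rem:convex}
The proofs in this section, and those of \eqref{eq:average} and Proposition~\ref{prop:dimension}, use only that $\cX$ is a compact convex set of positive matrices and that each $\cN_X$ preserves the trace on $L(Q)$. They therefore apply to every compact convex family of channels $L(Q)\to L(\Hout)$. One takes $\cE$ to be a basis of the operators $Q\to\Hout$, so that $S=K\dim\Hout$ and $X$ is the Choi matrix.
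\end{remark}

\begin{cor}\label{cor:rates}
Let $\mathscr N_n$ be a compact convex family of channels between spaces of dimension $2^{O(n)}$. Suppose that some encoding channel for $k_n$ qubits, with $k_n/n\to R\in(0,\infty)$, allows each channel of $\mathscr N_n$ to be corrected with worst-case error $\eps_n$ by its own recovery map. Then some encoding channel for $k_n-\lceil2\log n\rceil$ qubits allows all of $\mathscr N_n$ to be corrected by one recovery map, with worst-case error $9\eps_n+O(n^{-1/2})$.
\end{cor}

\begin{proof}
Compose the channels of $\mathscr N_n$ with the given encoding. Apply Theorem~\ref{th:subsystem} and Remark~\ref{rem:convex} to the resulting family, with $Q=(\C^2)^{\otimes k_n}$, $\log S=O(n)$, and $r=2^{\lceil2\log n\rceil}$.
\end{proof}

\begin{remark}[The error-set Petz map]
By \cite[Theorem~7]{EAB26b}, one may take $\cR$ to be the error-set Petz map and $\alpha$ to be the Knill--Laflamme Hellinger distance $\zeta_{\mathsf H}(\cE,Q)$. On the subsystem code, this map thus has a worst-case guarantee for all controlled channels. The worst-case guarantee of \cite[Theorem~11]{EAB26b}, which holds on $Q$ itself, covers only the strongly controlled ones.
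\end{remark}

\subsection{The defect of a recovery map}

For the rest of this section, $\eps$ is any upper bound on $\eopt(\cE,Q)$, and $\cR$ and $\alpha$ are as in Theorem~\ref{th:subsystem}. Let $W:\Hout\to Q\otimes\cH_{\rm anc}$ be a Stinespring isometry of $\cR$. With expectations over a uniform unit vector $\varphi\in Q$, define
\[
\lambda=\E\,T_\varphi^\dag T_\varphi,\qquad\ell=\E\,(\bra\varphi\otimes I)WT_\varphi,\qquad D_\psi=WT_\psi-\ket\psi\otimes\ell\quad(\psi\in Q).
\]
The operator $D_\psi$ is linear in $\psi$. It measures how far $W$ is from separating the message from the error. For $X\in\cX$, trace preservation gives $\tr(\lambda X)=1$, and the Kraus formula for the channel fidelity gives $\norm{\ell\sqrt X}_2^2=\Fch(\cR\circ\cN_X|_{L(Q)},\mathrm{id})$. Expanding the square shows that $\E\,D_\varphi^\dag D_\varphi=\lambda-\ell^\dag\ell$. Consequently,
\begin{equation}\label{eq:defect}
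\E\norm{D_\varphi\sqrt X}_2^2\le\alpha^2,\qquad\norm{D_\psi\sqrt X}_2\le2\norm\psi,\qquad\ell=\ell'\sqrt\lambda\ \text{ for a contraction }\ell'.
\end{equation}
The quantity that we need to control is the following seminorm on $r$-tuples of vectors in $Q$:
\[
\nu_r(\psi_0,\dots,\psi_{r-1})=\max_{X\in\cX}\Big(\frac1r\sum_{j\in[r]}\norm{D_{\psi_j}\sqrt X}_2^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:defect}
Let $V_j:\C^{K'}\to Q$, $j\in[r]$, be isometries with orthogonal images, and let $\cV(\rho)=\frac1r\sum_jV_j\rho V_j^\dag$. Let $\cD$ be a channel with $\cD(V_j\rho V_j^\dag)=\rho$ for all $j$ and $\rho$. Then, for all $X\in\cX$,
\[
\dwc(\cD\circ\cR\circ\cN_X\circ\cV)\le\max_{\norm\phi=1}\nu_r(V_0\phi,\dots,V_{r-1}\phi).
\]
\end{lemma}

\begin{proof}
Let $\Psi=\sum_m\sqrt{p_m}\ket m\otimes\phi_m$ be the Schmidt decomposition of an input, and put $\Psi_j=(I\otimes V_j)\Psi$. The output of $\cR\circ\cN_X$ on $\Psi_j$ is purified by the unit vector $\sum_m\sqrt{p_m}\ket m\otimes WT_{V_j\phi_m}\sqrt X$. One minus its squared fidelity with $\Psi_j$ is the squared distance from this vector to the subspace $\Psi_j\otimes\cH_{\rm anc}\otimes\C^S$. Comparing with $\Psi_j\otimes\ell\sqrt X$ bounds it by $\sum_mp_m\norm{D_{V_j\phi_m}\sqrt X}_2^2$.

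The channel $\cD$ maps $\Psi_j$ to $\Psi$ and does not decrease fidelity. The squared fidelity with a pure state is linear, so we may average over $j$. The claim follows from $1-\cF\le1-\cF^2$.
\end{proof}

\subsection{A bounded model of the noise}

To bound $\nu_r$ without a net over $\cX$, we would like to apply matrix concentration to the operators $D_\psi^\dag D_\psi$, measured relative to $\lambda$. These operators need not be bounded by a constant multiple of $\lambda$. The next lemma uses worst-case correctability to replace them by operators that are. For $m=1$ it says that, on a fixed input, the whole family is approximately a single contraction acting on the state $\sqrt\lambda X\sqrt\lambda$.

\begin{lemma}\label{lem:model}
Let $\psi_0,\dots,\psi_{m-1}\in Q$ be orthonormal. There are operators $U_j:\C^S\to\Hout$ with $\sum_jU_jU_j^\dag\preceq I$ such that
\begin{equation}\label{eq:model}
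\frac1m\sum_{j\in[m]}\big\|(T_{\psi_j}-U_j\sqrt\lambda)\sqrt X\big\|_2^2\le8\eps^2\qquad\text{for all }X\in\cX.
\end{equation}
\end{lemma}

\begin{proof}
The condition on the $U_j$ says that $U=\sum_j\bra j\otimes U_j$ is a contraction $\C^m\otimes\C^S\to\Hout$. The left side of \eqref{eq:model} is convex in $U$ and affine in $X$, and both range over compact convex sets. By Sion's theorem it suffices to find a suitable $U$ for each fixed $X$.

Fix $X$. By Theorem~\ref{th:BO}, there is a state $\sigma$ such that $\widehat\cN_X$ has worst-case fidelity at least $1-\eps^2$ with the constant channel $\sigma$. Let $\omega$ be the joint state of the reference and the environment on the input $m^{-1/2}\sum_j\ket j\otimes\psi_j$. In the metric $\sqrt{1-\cF}$, the state $\omega$ is within $\eps$ of $\frac Im\otimes\sigma$, and $\sigma$ is within $\eps$ of $\widehat\cN_X(P/K)=(\sqrt X\lambda\sqrt X)^T$. Hence
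\[
\cF\Big(\omega,\ \tfrac Im\otimes(\sqrt X\lambda\sqrt X)^T\Big)\ge1-4\eps^2.
\]
These two states are purified, respectively, by
\[
a=\frac1{\sqrt m}\sum_j\ket j\otimes T_{\psi_j}\sqrt X,\qquad b=\frac1{\sqrt m}\sum_j\ket j\otimes\big(\ket j\otimes\sqrt\lambda\sqrt X\big),
\]
with purifying systems $\Hout$ and $\C^m\otimes\C^S$. By Uhlmann's theorem, some contraction $U$ between the purifying systems satisfies $\bra aU\ket b\ge1-4\eps^2$. Then $\norm{a-Ub}^2\le8\eps^2$, which is \eqref{eq:model} for this $X$.
\end{proof}

We can now sample as in \cite{BDNW18}.

\begin{lemma}\label{lem:sampling}
Let $Q=\bigoplus_{j\in[r]}Q_j$ be an orthogonal decomposition into subspaces of equal dimension, and let $\psi_j\in Q_j$ be independent uniform unit vectors. Then
\[
\E\,\nu_r(\psi_0,\dots,\psi_{r-1})\le1.32\,\alpha+6.55\,\eps+2\sqrt{(\ln S)/r}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:model} with $m=1$ to each $\psi_j$ separately. Take the solution $U_j$ of least Hilbert--Schmidt norm, which is a measurable function of $\psi_j$. The operators $B_j=WU_j-\ket{\psi_j}\otimes\ell'$ are independent and satisfy
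\begin{equation}\label{eq:Bj}
\norm{B_j}_\infty\le2,\qquad\big\|(D_{\psi_j}-B_j\sqrt\lambda)\sqrt X\big\|_2\le\sqrt8\,\eps\quad\text{for all }X\in\cX.
\end{equation}
Since $\frac1r\sum_j\E\proj{\psi_j}=P/K$, equations \eqref{eq:defect} and \eqref{eq:Bj} give
\begin{equation}\label{eq:mean}
\frac1r\sum_j\E\big\|B_j\sqrt\lambda\sqrt X\big\|_2^2\le(\alpha+\sqrt8\,\eps)^2\qquad\text{for all }X\in\cX.
\end{equation}

Put $Y_j=B_j^\dag B_j/4$, and let $s$ be the largest eigenvalue of $\sum_j(Y_j-(e-1)\E Y_j)$. From $0\preceq Y_j\preceq I$ we get $e^{Y_j}\preceq I+(e-1)Y_j$, and so $\ln\E e^{Y_j}\preceq(e-1)\E Y_j$. Lemma~\ref{lem:lieb}, with $H=-(e-1)\sum_j\E Y_j$, now gives $\E e^s\le S$. Thus $\E s\le\ln S$.

For every $X\in\cX$ the matrix $\tau=\sqrt\lambda X\sqrt\lambda$ is a state. By \eqref{eq:mean}, simultaneously for all $X$,
\[
\frac1r\sum_j\big\|B_j\sqrt\lambda\sqrt X\big\|_2^2=\frac4r\sum_j\tr(\tau Y_j)\le(e-1)(\alpha+\sqrt8\,\eps)^2+\frac{4s}r.
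\]
Take the maximum over $X$ and then the expectation. Using \eqref{eq:Bj} once more, we find
\[
\E\,\nu_r\le\sqrt8\,\eps+\sqrt{e-1}\,(\alpha+\sqrt8\,\eps)+2\sqrt{(\ln S)/r}.\qedhere
\]
\end{proof}

\subsection{Subsystem codes}

The contractions in Lemma~\ref{lem:model} depend on the message, possibly in an irregular way. They have been used only to estimate an expectation. To treat all messages at once, we apply concentration to $\nu_r$ itself.

\begin{proof}[Proof of Theorem~\ref{th:subsystem}]
Choose the $G_j$ independently from the Haar measure, and let $V_j\phi=\ket j\otimes G_j\phi$. The function $\mu(\phi)=\nu_r(V_0\phi,\dots,V_{r-1}\phi)$ is a seminorm on $\C^{K'}$. For a fixed unit vector $\phi$, its expectation is bounded by Lemma~\ref{lem:sampling}. By \eqref{eq:defect}, it is a $(2/\sqrt r)$-Lipschitz function of $(G_j)_j$ in the metric of Lemma~\ref{lem:concentration}. Therefore
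\[
\Pr\big[\mu(\phi)\ge\E\mu(\phi)+19/\sqrt r\big]\le e^{-361K'/48}<41^{-2K'}.
\]
The unit sphere of $\C^{K'}$ has a $\frac1{20}$-net of at most $41^{2K'}$ points. So for some choice of the $G_j$, none of these events occurs on the net. The maximum of a seminorm on the sphere is at most $\frac{20}{19}$ times its maximum on the net, and thus
\[
\max_{\norm\phi=1}\mu(\phi)\le\frac{20}{19}\Big(1.32\,\alpha+6.55\,\eps+\frac{2\sqrt{\ln S}+19}{\sqrt r}\Big)\le\sqrt2\,\alpha+7\eps+23\sqrt{\frac{\log(2S)}r}.
\]
Lemma~\ref{lem:defect} gives the second assertion of the theorem. By \eqref{eq:average} we may take $\alpha=\sqrt2\,\eps$, which gives the first.
\end{proof}

\subsection{Subspace codes}

The randomness of the encoder can be removed by replacing the mixture over $j$ with a superposition. This creates cross terms, which we control by applying Lemma~\ref{lem:model} to $r$ vectors at once.

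\begin{theorem}\label{th:subspace}
There is an absolute constant $C$ such that, for every set $\cE$ of $S$ errors, every code $Q$ of dimension $K$, and every $1\le K'\le K$, some subcode $Q'\subseteq Q$ of dimension $K'$ satisfies
\[
\edec(\cE,Q')\le C\Big(\sqrt{\eopt(\cE,Q)\,\log(2S)}+\sqrt{K'/K}\Big).
\]
\end{theorem}

\begin{proof}
Put $\eps=\eopt(\cE,Q)$ and $L=\log(2S)$. We may assume that $K'\le K/2$, since $\edec\le1$, and that $\eps>0$, by Proposition~\ref{prop:dimension}. Passing to a subcode of at least half the dimension, we may also assume that $K$ is a power of two. Let $r$ be the power of two in $[L/\eps,2L/\eps)$. If $K<r$, Proposition~\ref{prop:dimension} gives $\edec(\cE,Q)\le2\sqrt{\eps L}$ and we are done. So suppose that $r$ divides $K$, and fix $\cR$ with $\alpha=\sqrt2\,\eps$. All implicit constants below are absolute.

Let $\psi_0,\dots,\psi_{r-1}\in Q$ be orthonormal, and let $\psi=r^{-1/2}\sum_j\xi_j\psi_j$ with independent uniform signs $\xi_j$. Take the $U_j$ from Lemma~\ref{lem:model} with $m=r$, and set $B_j=WU_j-\ket{\psi_j}\otimes\ell'$. The row $(B_0,\dots,B_{r-1})$ is a difference of two contractions, so $\sum_jB_jB_j^\dag\preceq4I$. By \eqref{eq:model} and Cauchy--Schwarz,
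\begin{equation}\label{eq:remainder}
\Big\|\Big(D_\psi-\frac1{\sqrt r}\sum_j\xi_jB_j\sqrt\lambda\Big)\sqrt X\Big\|_2\le\sqrt{8r}\,\eps\qquad\text{for all }X\in\cX.
\end{equation}

Put $Y=4I+\sum_jB_j^\dag B_j$ and $Z_j=B_jY^{-1/2}$. Both $\sum_jZ_j^\dag Z_j$ and $\sum_jZ_jZ_j^\dag$ are at most the identity and have trace at most $S$. Lemma~\ref{lem:khintchine} with $q=2L$ gives $\E_\xi\norm{\sum_j\xi_jZ_j}_\infty=O(\sqrt L)$. Moreover, \eqref{eq:model} and $\tr(\lambda X)=1$ give
\[
\frac1{\sqrt r}\big\|Y^{1/2}\sqrt\lambda\sqrt X\big\|_2\le\nu_r(\psi_0,\dots,\psi_{r-1})+\sqrt8\,\eps+\frac2{\sqrt r}\qquad\text{for all }X\in\cX.
\]
Since $\sum_j\xi_jB_j=(\sum_j\xi_jZ_j)Y^{1/2}$, these two bounds and \eqref{eq:remainder} imply
\[
\E_\xi\,\nu_1(\psi)\le O(\sqrt L)\Big(\nu_r(\psi_0,\dots,\psi_{r-1})+\eps+\frac1{\sqrt r}\Big)+\sqrt{8r}\,\eps.
\]
Now rotate a decomposition of $Q$ into $r$ equal parts by a Haar-random unitary, and draw the $\psi_j$ from the parts as in Lemma~\ref{lem:sampling}. That lemma applies to every decomposition, and $\psi$ becomes uniform on the unit sphere of $Q$. Hence
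\begin{equation}\label{eq:meanWidth}
\E\,\nu_1(\psi)=O\Big(\sqrt L\,\eps+\frac L{\sqrt r}+\sqrt r\,\eps\Big)=O(\sqrt{\eps L}).
\end{equation}

The last step is Milman's random-section argument \cite{Mil71}. Fix a $K'$-dimensional subspace $Q''\subseteq Q$, and let $G$ be a Haar-random unitary on $Q$. For a unit vector $\phi\in Q''$, the function $G\mapsto\nu_1(G\phi)$ is $2$-Lipschitz. By Lemma~\ref{lem:concentration}, it exceeds its mean \eqref{eq:meanWidth} by $19\sqrt{K'/K}$ with probability less than $41^{-2K'}$. The net argument from the proof of Theorem~\ref{th:subsystem} gives a $G$ such that $\nu_1=O(\sqrt{\eps L}+\sqrt{K'/K})$ on the unit sphere of $Q'=GQ''$. Lemma~\ref{lem:defect}, with a single isometry, completes the proof.
\end{proof}

In particular, for an $n$-qubit code of positive rate with $\eopt(\cE_t,Q)=o(1/n)$, a subcode with $O(\log n)$ fewer logical qubits has vanishing universal decoding error. By \eqref{eq:subcodeLower}, the term $\sqrt{K'/K}$ has the optimal order even for these error sets. We do not know whether $\eopt=o(1)$ suffices for subspace codes of the same rate.

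\section{Examples: limits of the reduction}\label{sec:examples}

The first two examples below concern the dependence of our bounds on $S$ and on $\eopt$. They use error sets designed for this purpose. The third shows that Corollary~\ref{cor:rates} has no classical counterpart.

\subsection{Dependence on the number of errors}

\begin{prop}\label{prop:loglog}
Let $d\ge4$ be a power of two and let $K\ge2$. There is an error set $\cE$ on $Q=\Hin=\C^K$, with $\log K\le\log S\le40dK^2$, such that $\eopt(\cE,Q)\le1/\sqrt d$, while $\edec(\cE,\cV)>1/10$ for every encoder $\cV$ of dimension $K'\ge4d$.
\end{prop}

Thus an encoder with universal error at most $1/10$ gives up at least $\frac12\log\log S-\frac32\log d-5$ logical qubits. Fixing a large $d$ and letting $K$ grow shows that the coefficient of $\log\log(2S)$ in \eqref{eq:cost} cannot be smaller than $1/2$.

\begin{proof}
Put $M=4d$, and choose unit vectors $v_x\in\C^d$, $x\in[M]$, with pairwise overlaps at most $1/\sqrt d$. The isometries $Q\to Q\otimes\C^M$ have a $\frac1{10}$-net in operator norm with at most $21^{2K^2M}$ elements. Write its $g$th element as $\sum_xJ_{g,x}\otimes\ket x$. For $z\in[K]^{M-1}$ and $\phi\in Q$, let $\iota_x(\phi,z)\in Q^{\otimes M}$ be the product vector with $\phi$ in position $x$ and the basis vectors listed in $z$ in the other positions. Define
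\[
E_{g,x,z}\,\psi=\ket g\otimes\Big[\big(\iota_x(J_{g,x}\psi,z)\otimes v_x\big)\oplus\big((I-J_{g,x}^\dag J_{g,x})^{1/2}\psi\otimes\ket{x,z}\big)\Big].
\]
The number of these operators satisfies $\log K\le\log S\le10K^2M$.

For fixed $(g,x)$ they are isometries with orthogonal images, and operators with different $g$ have orthogonal images. Let $\Pi_{g,x}$ project onto the labels $(g,x,\cdot)$. Then $\AQ-I$ has the form of Lemma~\ref{lem:blocks}, where $Z_{g,x,x}=0$ and, for $x\ne y$, $Z_{g,x,y}$ is $\braket{v_x|v_y}$ times a partial isometry. Lemma~\ref{lem:chi} gives $\eopt\le1/\sqrt d$.

Suppose that $\cV$ has dimension at least $M$ and that $\cR$ decodes it with universal error at most $1/10$. Put $\rho_x=\cV(\proj x)$ for $x\in[M]$. After any controlled channel, $\cR$ followed by a basis measurement identifies $x$ with probability at least $0.98$. In particular, there is a measurement $\{\Lambda_x\}_{x\in[M]}$ on $Q$ with $\tr(\Lambda_x\rho_x)\ge0.98$. Choose $g$ with $\norm{J_{g,x}-\sqrt{\Lambda_x}}_\infty\le1/10$ for all $x$. Since $\sqrt{\Lambda_x}\succeq\Lambda_x$, we have $\operatorname{Re}\tr(J_{g,x}\rho_x)\ge0.88$.

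Let $X_x$ be the state $\bigotimes_{y\ne x}\rho_y$, placed on the labels $(g,x,\cdot)$. Then $X_x\in\cX$. Comparing purifications shows that $\cN_{X_x}(\rho_x)$ has fidelity at least $0.88$ with
\[
\sigma_x=\proj g\otimes\rho_0\otimes\dots\otimes\rho_{M-1}\otimes\proj{v_x}.
\]
The trace distance between these two states is therefore at most $\sqrt{1-0.88^2}<1/2$. The states $\sigma_x$ differ only in a $d$-dimensional factor, so no measurement identifies them with average probability above $d/M=1/4$. This gives $0.98\le1/4+1/2$, a contradiction.
\end{proof}

\subsection{The square root for subspace codes}

\begin{prop}\label{prop:sqrt}
For every $0<\eta\le1$ and every $K$, there is a set $\cE$ of $K$ errors on $Q=\Hin=\C^K$ with $\eopt(\cE,Q)\le2\eta$, such that $\edec(\cE,Q')\ge\sqrt{\eta/8}$ for every subcode $Q'$ of dimension $K'\ge64/\eta$.
\end{prop}

\begin{proof}
Let $\mathsf F$ be the swap on $\C^K\otimes\C^K$ and let $\ket\Omega=\sum_i\ket{ii}$. Take $\Hout=(\C^K\otimes\C^K)\oplus\C\ket o$ and
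\[
E_i\psi=(I-\eta\mathsf F)^{1/2}(\psi\otimes\ket i)\oplus\sqrt\eta\,\braket{i|\psi}\ket o.
\]
Then $\AQ=I-\eta\mathsf F+\eta\proj\Omega$. We have $\chi(\mathsf F)\le1$ and $\chi(\proj\Omega)=\max_{\rho,\tau}\tr(\sqrt\rho\,\sqrt\tau^{\,T})\le1$, so Lemma~\ref{lem:chi} gives the first claim.

For a real unit vector $c$, the operator $E_c=\sum_ic_iE_i$ is an isometry and so defines a controlled channel. Let $\cR$ be a recovery map for $Q'$. In any orthonormal basis of $Q'$, some vector $\psi$ satisfies $\bra o\Lambda\ket o\le1/K'$, where $\Lambda=\cR^\dag(\proj\psi)$. Normalizing the longer of the real and imaginary parts of $\psi$ gives a real unit vector $c$ with $|\braket{c|\psi}|^2\ge1/2$. The fidelity on this input and channel is
\[
\norm{\Lambda^{1/2}E_c\psi}\le\sqrt{1-\eta/2}+\sqrt{\eta/K'}\le1-\eta/8.\qedhere
\]
\end{proof}

Take $K=\lceil\eta^{-4}\rceil$ and $K'=\lceil64/\eta\rceil$, and let $\eta\to0$. Then $\log S=O(\log(1/\eta))$ and $\sqrt{K'/K}=o(\eta)$, so the exponent $1/2$ of $\eopt$ in Theorem~\ref{th:subspace} cannot be increased. With the same parameters, Theorem~\ref{th:subsystem} gives a randomized encoder with error $O(\eta)$. Randomness in the encoder can therefore reduce the universal error from order $\sqrt\eta$ to order $\eta$. For a fixed channel and input state, in contrast, it improves the entanglement infidelity only at second order \cite{LJ26}.

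\subsection{Classical channels}

Let $K\ge2$ and $0<\epsilon\le1$. Consider the nonnegative $K\times K$ matrices $w$ with zero diagonal, row sums at most $1$, and column sums at most $\epsilon$. Each defines a classical channel on $[K]$. On input $x$ it outputs the unordered pair $\{x,x'\}$ with probability $w(x,x')$, and the singleton $\{x\}$ with the remaining probability. These channels form a compact convex family with at most $K^2$ outputs.

\begin{prop}\label{prop:classical}
For each channel in this family, some decoder recovers every input in $[K]$ with error probability at most $\epsilon$. If a randomized encoder for $M$ messages and a single, possibly randomized, decoder have error probability at most $1/10$ for every message and every channel in the family, then
\[
\log M\le12\big\lceil\sqrt{\log(10K)}\,\big\rceil+\log(1/\epsilon)+1.
\]
\end{prop}

\begin{proof}
By the bound on the column sums, every nonempty $Z\subseteq[K]$ contains an $x$ with $\sum_{x'\in Z}w(x,x')\le\epsilon$. Starting from $Z=[K]$, remove such elements one at a time. Decode a singleton to its element, and a pair to the element removed later. This proves the first claim.

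For the second, let $P_i$ be the input distribution of message $i$. Let $A_i$ be the set of $x$ for which $\{x\}$ is decoded to $i$ with probability greater than $1/2$. These sets are disjoint, and the channel $w=0$ shows that $P_i(A_i)\ge0.8$. Put $b=\lceil\sqrt{\log(10K)}\,\rceil$ and $B=2^b$, and define
\[
A_{i,k}=\{x\in A_i:\ B^{-k-1}<P_i(x)\le B^{-k}\},\qquad k\in[b].
\]
These sets have total mass at least $0.7$ under $P_i$. Round each $P_i(A_{i,k})$ down to a multiple of $1/(10b)$. The rounded vector has sum at least $0.6$ and takes at most $\binom{11b}b\le2^{11b}$ values.

Let $m=\lceil B/\epsilon\rceil$, and suppose that $M>m2^{11b}$. Then some $m+1$ messages have the same rounded vector $(q_k)_k$. For distinct $i,j$ among them, and for $x\in A_{i,k}$ and $x'\in A_{j,k}$, put
\[
w_i(x,x')=\frac{q_k\,P_i(x\mid A_{i,k})\,P_j(x'\mid A_{j,k})}{m\,P_i(x)},
\]
and let the other entries of $w_i$ be zero. The sum of row $x$ is $q_k/P_i(A_{i,k})\le1$. The sum of column $x'$ is at most $P_j(x')B^{k+1}/m\le B/m\le\epsilon$. So $w_i$ belongs to the family.

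Message $i$ sent through $w_i$, and message $j$ sent through $w_j$, produce each such pair $\{x,x'\}$ with the same probability. These pairs have total probability at least $0.6/m$, and on each of them the decoder is wrong for at least one of the two messages. The $m+1$ error probabilities therefore sum to at least $\binom{m+1}2\cdot0.6/m=0.3(m+1)$, a contradiction. Hence $M\le m2^{11b}\le2^{12b+1}/\epsilon$.
\end{proof}

\appendix
\section{Auxiliary results}\label{app:tools}

Besides Uhlmann's theorem, we use Sion's minimax theorem \cite{Sion58} in the following form. For a continuous function on a product of two compact convex sets, convex in the first variable and concave in the second, the minimum over the first and the maximum over the second can be interchanged. The other quoted results are listed below.

\begin{theorem}[B\'eny and Oreshkov {\cite[Theorem~1]{BO10}}]\label{th:BO}
Let $\cN$ be a channel on $L(Q)$ with complementary channel $\widehat\cN$. Then
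\[
\max_{\cR}\Fwc(\cR\circ\cN,\mathrm{id})=\max_\sigma\Fwc\big(\widehat\cN,\ \rho\mapsto\tr(\rho)\,\sigma\big),
\]
where $\cR$ ranges over recovery channels and $\sigma$ over states of the environment.
\end{theorem}

\begin{theorem}[Ma, Tan, and Wright {\cite[Theorem~1.11]{MTW25}}]\label{th:MTW}
There is an absolute constant $C$ with the following property. Let $\cG$ be a set of $m$ distinct Pauli strings on $n\ge2$ qubits, and suppose that
\[
\gamma=3\Big(\sqrt{km/2^n}+C\sqrt{mn^3/2^n}\Big)<1.
\]
For a Haar-random isometry $V:\C^k\to(\C^2)^{\otimes n}$, with positive probability all singular values of $\sum_{s\in\cG}sV\otimes\bra s$ lie in $[1-\gamma,1+\gamma]$.
\end{theorem}

\begin{lemma}[\cite{MDSFT13}]\label{lem:renyi}
If $\sigma$ and $\omega$ are states and the support of $\omega$ contains that of $\sigma$, then $\cF(\sigma,\omega)^2\ge\norm{\omega^{-1/4}\sigma\,\omega^{-1/4}}_2^{-2}$.
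\end{lemma}

This is the monotonicity of the sandwiched R\'enyi divergence between the orders $1/2$ and $2$.

\begin{lemma}[{\cite[Section~3]{Tropp12}}]\label{lem:lieb}
For a fixed Hermitian matrix $H$ and independent bounded random Hermitian matrices $Y_j$,
\[
\E\tr\exp\Big(H+\sum_jY_j\Big)\le\tr\exp\Big(H+\sum_j\ln\E e^{Y_j}\Big).
\]
\end{lemma}

\begin{lemma}[{\cite[Corollary~17]{MM13}}]\label{lem:concentration}
Let $f$ be a real function of several $N\times N$ unitaries that is $L$-Lipschitz for the metric $(\sum_j\norm{G_j-G_j'}_2^2)^{1/2}$. For independent Haar-random arguments and $u>0$, we have $\Pr[f\ge\E f+u]\le e^{-Nu^2/(12L^2)}$.
\end{lemma}

\begin{lemma}[Noncommutative Khintchine inequality {\cite[Section~9.8]{Pisier03}}]\label{lem:khintchine}
There is an absolute constant $C$ such that, for $q\ge2$, matrices $Z_j$ of a common size, and independent uniform signs $\xi_j$,
\[
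\E\Big\|\sum_j\xi_jZ_j\Big\|_q\le C\sqrt q\,\max\Big\{\Big\|\Big(\sum_jZ_j^\dag Z_j\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_jZ_jZ_j^\dag\Big)^{1/2}\Big\|_q\Big\}.
\]
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem{Ahl78} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrsch. Verw. Gebiete} 44:159--175, 1978.

\bibitem{ABBN13} R.~Ahlswede, I.~Bjelakovi\'c, H.~Boche, and J.~N\"otzel. Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels. \emph{Commun. Math. Phys.} 317:103--156, 2013.

\bibitem{AW02} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory} 48:569--579, 2002.

\bibitem{BK02} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43:2097, 2002.

\bibitem{BKN00} H.~Barnum, E.~Knill, and M.~A. Nielsen. On quantum fidelities and channel capacities. \emph{IEEE Trans. Inf. Theory} 46:1317--1329, 2000.

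\bibitem{BO10} C.~B\'eny and O.~Oreshkov. General conditions for approximate quantum error correction and near-optimal recovery channels. \emph{Phys. Rev. Lett.} 104:120501, 2010.

\bibitem{BGG24} T.~Bergamaschi, L.~Golowich, and S.~Gunn. Approaching the quantum Singleton bound with approximate error correction. In \emph{Proc. STOC}, 2024. arXiv:2212.09935.

\bibitem{BDNW18} H.~Boche, C.~Deppe, J.~N\"otzel, and A.~Winter. Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy. In \emph{Proc. ISIT}, 2018. arXiv:1801.04572.

\bibitem{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.} 87:167902, 2001.

\bibitem{CYB25} M.~X. Cao, Y.~Yao, and M.~Berta. Channel coding against quantum jammers via minimax. arXiv:2505.11362, 2025.

\bibitem{CGS05} C.~Cr\'epeau, D.~Gottesman, and A.~Smith. Approximate quantum error-correcting codes and secret sharing schemes. In \emph{Proc. EUROCRYPT}, 2005.

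\bibitem{EAB26a} D.~Elimelech, V.~V. Albert, and A.~Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.

\bibitem{EAB26b} D.~Elimelech, V.~V. Albert, and A.~Barg. Universal recovery in approximate quantum error correction. arXiv:2608.28962, 2026.

\bibitem{KL97} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. \emph{Phys. Rev. A} 55:900, 1997.

\bibitem{KSW08} D.~Kretschmann, D.~Schlingemann, and R.~F. Werner. The information-disturbance tradeoff and the continuity of Stinespring's representation. \emph{IEEE Trans. Inf. Theory} 54:1708, 2008.

\bibitem{LNCY97} D.~W. Leung, M.~A. Nielsen, I.~L. Chuang, and Y.~Yamamoto. Approximate quantum error correction can lead to better codes. \emph{Phys. Rev. A} 56:2567, 1997.

\bibitem{LJ26} B.~Li and L.~Jiang. High-rank encoding can improve approximate quantum error correction. arXiv:2609.00778, 2026.

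\bibitem{MTW25} F.~Ma, X.~Tan, and J.~Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv:2510.07158, 2025.

\bibitem{MM13} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18(78), 2013.

\bibitem{Mil71} V.~D. Milman. A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funct. Anal. Appl.} 5:288--295, 1971.

\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54:122203, 2013.

\bibitem{Pisier03} G.~Pisier. \emph{Introduction to Operator Space Theory}. Cambridge University Press, 2003.

\bibitem{Sion58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8:171--176, 1958.

\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.

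\bibitem{Ven26} A.~Venkatesh, R.~R. Allen, S.~Pilatowsky-Cameo, B.~Ye, and S.~Choi. Quantum thermalization achieves optimal approximate quantum error correction. arXiv:2609.04121, 2026.

\bibitem{WF89} W.~K. Wootters and B.~D. Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Phys.} 191:363--381, 1989.

\end{thebibliography}
\end{document}
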